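# Line Search Filter Methods for Nonlinear Programming: When Second Order Corrections Destroy Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wächter and Biegler showed that second order corrections make their line search filter method superlinearly convergent if the Hessian approximations are asymptotically exact along the steps. We ask what the corrections do otherwise. We consider a second order sufficient solution at which the Maratos effect occurs in every tangential direction. We assume that the reduced Hessian is underestimated by a sufficiently large fixed factor, that the corrections are sufficiently accurate, and that the objective margin of the filter is small. Then the method converges from every other nearby feasible point, but no faster than $k^{-1/\omega}$. The exponent $\omega>3$ is determined by the switching condition and exceeds 25 for the switching exponents of IPOPT. In an example with two variables, one standard correction per iteration has this effect, whereas the method without corrections converges linearly.

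**Keywords:** nonlinear programming – filter method – line search – second order correction – Maratos effect – sublinear convergence

## 1 Introduction

The filter methods of Fletcher and Leyffer [3] accept a trial point that improves either the objective function or the constraint violation. Near a solution, a good Newton step may improve neither, which is the Maratos effect [4]. Wächter and Biegler [10] proved that two changes remove this effect from their globally convergent line search method [9]. A rejected full step is followed by a second order correction, and the exponents in the switching condition are restricted to $s_f>2s_\theta$.

A correction is tried only after a rejection, and it must pass the same tests as the full step. It therefore seems that it can at worst waste some function evaluations. In this paper we ask whether this is true when the Hessian approximations are uniformly positive definite on the tangent space but not accurate. For merit functions, R-linear convergence without accurate Hessians is classical; see [1] for reduced Hessian methods.

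The answer is negative. Under the assumptions listed in the abstract, the iterates converge to the solution $x_*$ either Q-quadratically or with

$$\|x_k-x_*\|\ge \text{const}\cdot k^{-1/\omega},\qquad \omega=(s_f-s_\theta)\Big(\frac{2}{s_\theta-1}+\frac1{s_\theta}\Big).$$

The second alternative holds for all nearby starting points in a conical region around the feasible set. For the exponents used in IPOPT [11], the number of iterations needed to reach an error $\epsilon$ lies between constant multiples of $\epsilon^{-276/11}$ and $\epsilon^{-288/11}$. The Hessian approximation may be constant, any admissible backtracking rule may be used, and the problem may be the textbook example of the Maratos effect.

It is known that poor Hessian approximations can make full SQP steps diverge [5]. It is also known that outdated filter entries can obstruct progress, which has motivated heuristics [3, 11] and nonmonotone filters [7]. Here, however, the method keeps creating the obstructing entries itself, arbitrarily close to the solution. The local analyses in [7, 8, 10] assume accurate second order information, and we know of no earlier result showing that corrections can destroy a linear rate.

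Sections 2 and 3 recall the method, and Section 4 contains the analysis. In Section 5 we give two examples, compare with the uncorrected method on the first of them, and discuss a safeguard and less accurate corrections.

*Notation.* We write $a\lesssim b$ or $a=O(b)$ for a bound up to a constant factor, and $a\asymp b$ if $a\lesssim b\lesssim a$. A subscript $k$ on a function denotes its value at $x_k$. The norms $\|\cdot\|$ are arbitrary but fixed.

## 2 The Filter Line Search

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Put $g=\nabla f$, $A=\nabla c$, $\theta=\|c\|$ and $\mathcal L(x,\lambda)=f(x)+c(x)^T\lambda$. Given a symmetric matrix $H_k$, the search direction solves

$$\begin{bmatrix}H_k&A_k\\A_k^T&0\end{bmatrix}\begin{pmatrix}d_k\\ \lambda_k^+\end{pmatrix}=-\begin{pmatrix}g_k\\c_k\end{pmatrix}. \tag{2}$$

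We write $\pi_k=-g_k^Td_k$. A trial point $x$ with step size $\alpha$ is normally required to satisfy

$$\theta(x)\le(1-\gamma_\theta)\theta_k\qquad\text{or}\qquad f(x)\le f_k-\gamma_f\theta_k. \tag{3}$$

If the switching condition

$$\pi_k>0\qquad\text{and}\qquad \alpha\pi_k^{s_f}>\delta\theta_k^{s_\theta} \tag{4}$$

holds, the requirement is instead the Armijo condition

$$f(x)\le f_k-\eta_f\alpha\pi_k. \tag{5}$$

Some iterations are recorded in the filter, and we call their indices *entries*. A point $x$ is *blocked* in iteration $k$ if $\theta(x)\ge\theta_{\max}$, or if some entry $l<k$ satisfies

$$\theta(x)\ge(1-\gamma_\theta)\theta_l\qquad\text{and}\qquad f(x)\ge f_l-\gamma_f\theta_l. \tag{6}$$

It is *acceptable for* $\alpha$ if it is not blocked and satisfies whichever of (3) and (5) applies.

Let $\Theta_k$ be the minimum of $\theta_{\max}$ and the numbers $(1-\gamma_\theta)\theta_l$ over all entries $l<k$. No point with $\theta(x)<\Theta_k$ is blocked. Under the assumptions of [9] or [10], $\Theta_k$ is always positive.

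The line search is abandoned below a step size $\alpha_k^{\min}$, defined in [10, Eq. (11)]. We use only that $\alpha_k^{\min}<1$, and that $\alpha_k^{\min}\le\gamma_f\theta_k/\pi_k$ when $\pi_k>0$.

## 3 Second Order Correction Steps

A correction replaces $x_k+d_k$ by $\bar x_{k+1}=x_k+d_k+d_k^{\rm soc}$. We say that the corrections have *order* $q$ if, near the solution,

$$d_k^{\rm soc}=O(\|d_k\|^2),\qquad \theta(\bar x_{k+1})=o(\|d_k\|^2), \tag{7}$$

and $\theta(\bar x_{k+1})=O(\|d_k\|^q)$ whenever $\bar x_{k+1}$ is rejected. The following cases are of interest.

**(C-1)** A *chord correction* solves (2) with $(g_k,c_k)$ replaced by $(0,c(z))$, where $z$ is the latest trial point. This is option (SOC-2) of [10], and repeating it is option (SOC-4). We have $c(x_k+d_k)=O(\|d_k\|^2)$, and each correction multiplies the violation by $O(\|d_k\|)$. Trying up to $j$ corrections, stopping at the first acceptable point, therefore gives order $j+2$.

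**(C-2)** If the Jacobian is re-evaluated each time, $j$ least-squares corrections give order $2^{j+1}$.

**(C-3)** Corrections that satisfy (7) and restore feasibility exactly have every order. A single chord correction does this in the first example of Section 5.

The method of [10] can now be stated.

**Algorithm I**

*Given:* $x_0$ and constants $\theta_{\max}>\theta(x_0)$; $\gamma_\theta,\gamma_f\in(0,1)$; $\delta>0$; $s_\theta>1$; $s_f>2s_\theta$; $\eta_f\in(0,\frac12)$; $0<\tau_1\le\tau_2<1$. Initially there are no entries. Iteration $k$ consists of the following steps.

1. *Search direction.* Stop if $x_k$ is a KKT point. If (2) is singular or too ill-conditioned, go to Step 6. Otherwise compute $d_k$ and set $\alpha=1$.
2. *Trial point.* If $\alpha<\alpha_k^{\min}$, go to Step 6. If $x_k+\alpha d_k$ is acceptable for $\alpha$, take it as $x_{k+1}$ and go to Step 5.
3. *Correction.* If $\alpha=1$ and $\bar x_{k+1}$ is acceptable for $\alpha=1$, take it as $x_{k+1}$ and go to Step 5.
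4. *Backtracking.* Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and go to Step 2.
5. *Filter update.* Set $\alpha_k=\alpha$. Make $k$ an entry unless (4) holds for $\alpha_k$. End the iteration.
6. *Restoration.* Find a point $x_{k+1}$ that is not blocked and satisfies (3). Make $k$ an entry.

A *full step* is a step with $\alpha_k=1$, corrected or not. By construction $\theta_k<\theta_{\max}$, and

$$\theta_k\le(1-\gamma_\theta)\theta_l\quad\text{or}\quad f_k\le f_l-\gamma_f\theta_l\qquad\text{for every entry } l<k. \tag{8}$$

## 4 Local Convergence Analysis

We use the exponents

$$s=\frac{s_f}{s_\theta},\qquad \nu=\frac{s_f-1}{s_\theta-1},\qquad \beta=\frac{s-1}2,\qquad \omega=2(\nu-1)+s-1. \tag{9}$$

Since $\nu>s>2$, we have $\omega>3$. The proofs need only $s_f>s_\theta>1$.

**Assumptions S.**

(S1) *The functions $f$ and $c$ are twice continuously differentiable near a KKT point $x_*$ with multiplier $\lambda_*$. The matrix $A(x_*)$ has full column rank, and $W=\nabla^2_{xx}\mathcal L(x_*,\lambda_*)$ is positive definite on the null space $\mathcal T$ of $A(x_*)^T$. For $v\in\mathcal T$ we write $|v|^2=v^TWv$.*

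(S2) *The matrix $F=\nabla^2f(x_*)$ satisfies $v^TFv\ge\Lambda|v|^2$ on $\mathcal T$, with $\Lambda>2$.*

(S3) *For $x_k$ near $x_*$, Step 1 does not call the restoration phase, the matrices $H_k$ are uniformly bounded, and*
$$h_0|v|^2\le v^TH_kv\le h|v|^2\ \text{ on }\mathcal T,\qquad 0<h_0\le h<\frac{\Lambda-2}{2\Lambda-2}.$$

(S4) *The corrections have order $q>2\nu$.*

(S5) *For $0\ne v\in\mathcal T$ we have $\gamma_f\|Q(v)\|<\tau_1h_0|v|^2$, where $Q(v)$ has components $\frac12v^T\nabla^2c^{(i)}(x_*)v$.*

By (S2), the exact Newton step from a nearby feasible point increases both $f$ and $\theta$. This is the situation for which corrections were designed. Assumption (S5) holds if $\gamma_f$ is small. Assumption (S4) can be met on any problem satisfying (S1) by a fixed number of corrections.

We normalize $f(x_*)=0$ and put $L(x)=\mathcal L(x,\lambda_*)$, $r_k=\|x_k-x_*\|$ and $\mu=1/h-1$. The bound on $h$ says that $\mu(1-2/\Lambda)>1$. We can therefore fix $\sigma>1$ and $\kappa>1$ with
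$$\kappa^3\sigma=\mu^2(1-2/\Lambda)^2.$$
From (S2) we also obtain

$$-\lambda_*^TQ(v)=\tfrac12v^T(F-W)v\ge\tfrac12|v|^2\qquad (v\in\mathcal T). \tag{10}$$

Assumptions S are in force throughout this section. Lemmas 1–3 concern iterates $x_k\ne x_*$ in a sufficiently small ball $U$ around $x_*$. Until Lemma 6, all constants and $o(\cdot)$ terms are uniform in $k$, in $\alpha\in[0,1]$, and in the run of the algorithm.

We call iteration $k$ *tight* if (4) holds for $\alpha=1$, and *loose* otherwise. Every loose iteration is an entry.

**Lemma 1** *Let $p_k$ be the orthogonal projection of $x_k-x_*$ onto $\mathcal T$, and define $t_k\in\mathcal T$ by $v^TH_kt_k=-v^TWp_k$ for all $v\in\mathcal T$. Then $r_k\asymp|p_k|+\theta_k$, $d_k=O(r_k)$, $|t_k|\asymp|p_k|$ and $|p_k+t_k|\ge\mu|p_k|$. With $R_k$ denoting any term of size $O(\theta_kr_k)+o(r_k^2)$,*

$$L(x_k+\alpha d_k+O(r_k^2))=\tfrac12|p_k+\alpha t_k|^2+R_k, \tag{11a}$$
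$$c(x_k+\alpha d_k)=(1-\alpha)c_k+\alpha^2\big(Q(t_k)+R_k\big), \tag{11b}$$
$$f(x_k+\alpha d_k)=f_k-\alpha\pi_k+\tfrac12\alpha^2\big(t_k^TFt_k+R_k\big), \tag{11c}$$
$$\pi_k=t_k^TH_kt_k+O(\theta_k)+o(r_k^2). \tag{11d}$$

*Moreover, $\theta_k\lesssim r_k^{2s}$ if $k$ is tight, and $\theta_k\gtrsim r_k^{2s}$ if $k$ is loose.*

**Proof.** Since $A(x_*)$ has full rank, $x_k-x_*=p_k+O(\theta_k+r_k^2)$. The map $p_k\mapsto-t_k$ is self-adjoint for the inner product given by $W$, with eigenvalues in $[1/h,1/h_0]$. This gives the statements on $r_k$ and $t_k$.

The matrix in (2) has a uniformly bounded inverse, and its first block row reads
$$H_kd_k+A_k(\lambda_k^+-\lambda_*)=-\nabla L(x_k)=-W(x_k-x_*)+o(r_k).$$
Hence $d_k$ and $\lambda_k^+-\lambda_*$ are $O(r_k)$. Multiplying this row by vectors of $\mathcal T$ and using $A_k^Td_k=-c_k$, we find $d_k=t_k+O(\theta_k)+o(r_k)$. Taylor's theorem now gives (11a)–(11c), and (11d) follows from $\pi_k=d_k^TH_kd_k-c_k^T\lambda_k^+$.

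If $k$ is tight, then $\theta_k\lesssim\pi_k^s\lesssim r_k^{2s}+\theta_k^s$, so $\theta_k\lesssim r_k^{2s}$. Conversely, if $\theta_k/r_k^{2s}$ is sufficiently small, then $\pi_k\asymp r_k^2$ and $k$ is tight. □

In a tight iteration the line search does reduce $f$, but by (S2) it can remove only a limited fraction of the error.

**Lemma 2** *Let $k$ be tight and $\Theta_k>0$. Then $f_k\asymp\pi_k\asymp r_k^2$, and the line search accepts an uncorrected trial point. Furthermore:*

(a) *$\alpha_k\gtrsim\theta_k/f_k$ and $\alpha_k^2f_k\lesssim\theta_k+\theta_{k+1}$.*

(b) *$f_{k+1}<f_k$ and $L_{k+1}\ge\kappa^{-1}(1-2/\Lambda)^2f_k$.*

(c) *There is a constant $\kappa_0>0$ with the following property. If $2\theta_k\le w\le\kappa_0f_k$ and $\alpha_k<\kappa_0\sqrt{w/f_k}$, then some entry $l<k$ has $(1-\gamma_\theta)\theta_l\le w$ and $f_l<f_k$.*

**Proof.** Since $\theta_k=o(r_k^2)$, Lemma 1 gives $f_k=(\frac12+o(1))|p_k|^2\asymp\pi_k\asymp r_k^2$. By (7) and (11a), $f(\bar x_{k+1})\ge(\mu^2-o(1))f_k$, so the corrected point violates (5).

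By (10), (11b) and (11c), there is $\rho_k=\|Q(t_k)\|+o(r_k^2)\asymp f_k$ such that
$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+\alpha^2\rho_k,$$
$$(1-O(\alpha))\,\alpha\pi_k\le f_k-f(x_k+\alpha d_k)\le\alpha\pi_k.$$
Thus a small step size that reduces $f$ by more than $\gamma_f\theta_k$ exceeds $\alpha_k^{\min}$ and satisfies both (3) and (5). It can be rejected only if the trial point is blocked.

Let $w>0$ with $2\theta_k\le w\le\kappa_0f_k$, and put $\hat\alpha=\sqrt{w/(2\rho_k)}$. A step size in $[\tau_1\hat\alpha,\hat\alpha]$ gives a violation of at most $w$ and reduces $f$ by an amount $\gtrsim\sqrt{wf_k}$. For small $\kappa_0$ this amount exceeds $\gamma_fw/(1-\gamma_\theta)$. Hence either a step size of at least $\tau_1\hat\alpha$ is accepted, or such a trial point is blocked by an entry $l$. In the latter case (6) gives $(1-\gamma_\theta)\theta_l\le w$ and $f_l<f_k$. This proves (c). If $\theta_k=0$, the choice $w<\Theta_k$ also shows that the line search succeeds.

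Suppose $\theta_k>0$. A step size in $[\tau_1\theta_k/\rho_k,\theta_k/\rho_k)$ strictly reduces $\theta$. It reduces $f$ by at least $(1-o(1))\tau_1\theta_k\pi_k/\rho_k$, which exceeds $\gamma_f\theta_k$ by (S5). By (8), a point that strictly reduces both measures is not blocked. So the line search succeeds with $\alpha_k\ge\tau_1\theta_k/\rho_k$. The second bound in (a) follows from (10) and (11b).

If the accepted point satisfies the first inequality in (3), then $\alpha_k=o(1)$ by (a), and $f$ decreases. Otherwise $f$ decreases by the acceptance test. Since $\pi_k\le(1+o(1))|t_k||p_k|$, (11c) and (S2) now give $\alpha_k|t_k|\le(2/\Lambda+o(1))|p_k|$. With (11a) this proves (b). □

If a tight iteration $l$ with $\Theta_l>0$ is an entry, then $\alpha_l\pi_l^{s_f}\le\delta\theta_l^{s_\theta}$. Hence $\theta_l>0$, and Lemma 2(a) gives $f_l^{s_f-1}\lesssim\theta_l^{s_\theta-1}$. Together with the bound for loose iterations, this shows that

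$$\theta_l\gtrsim r_l^{2\nu}\qquad\text{for every entry } l \text{ with } x_l\in U \text{ and } \Theta_l>0. \tag{12}$$

We call $x_k\ne x_*$ *tangential* if $\theta_k\le\epsilon_0r_k$, where $\epsilon_0>0$ is a small constant. Tight iterates are tangential.

**Lemma 3** *Let $\epsilon_0$ be sufficiently small. Suppose that $k$ is as in Lemma 2, or that $x_k$ is tangential and a full step is taken. Then $r_{k+1}\asymp r_k$, and for $j=k+1$ we have*

$$\theta_j\lesssim r_j^2,\qquad f_j\asymp L_j\asymp r_j^2,\qquad f_j\ge L_j/\kappa. \tag{13}$$

*In the second case, also $L_{k+1}\ge(\mu^2/\kappa)L_k$.*

**Proof.** For small $\epsilon_0$ and $U$, we have $|p_k|\asymp r_k$, and $R_k$ is as small a fraction of $r_k^2$ as we wish. The last claim therefore follows from (7) and (11a). Together with Lemma 2(b), it gives $L_{k+1}\gtrsim r_k^2$ in both cases. Since $L_{k+1}\lesssim r_{k+1}^2\lesssim r_k^2$, these three quantities are comparable. Finally, (7), (10) and (11b) give $\theta_{k+1}=O(r_k^2)$ and $f_{k+1}-L_{k+1}=-\lambda_*^Tc_{k+1}\ge-o(r_k^2)$. □

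A full step from a tangential point thus increases the error. The next lemma shows that, because of the correction, loose iterations take this step anyway. We call a run *trapped* if, from some iteration on, all iterates lie in $U$ and satisfy (13), and every loose iteration takes a full step.

**Lemma 4** *Consider either a run started sufficiently close to $x_*$, or an infinite run converging to $x_*$ with all $\Theta_k>0$. From some index $k_0$ on, with $k_0=0$ in the first case, the iterates lie in $U$ and the restoration phase is not called. If some $x_k$ with $k\ge k_0$ is tangential, the run is trapped. Otherwise all steps from $k_0$ on are full, and $r_{k+1}=O(r_k^2)$.*

**Proof.** In the first case put $K=k_0=0$. Positivity of $\Theta_k$ then follows inductively from (12). In the second case choose $K$ such that $x_k\in U$ for $k\ge K$, and then a large $k_0$ with $r_{k_0}=\min_{K\le l\le k_0}r_l$. In both cases we may assume that $r_k^{2\nu}\le\Theta_K$ for all $k\ge k_0$ with $x_k\in U$.

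Let $k\ge k_0$ be loose, with $x_K,\dots,x_k\in U$. We claim that

$$\Theta_k\gtrsim r_k^{2\nu} \tag{14}$$

if either $r_k\lesssim\min_{K\le l\le k}r_l$, or (13) holds for $j=k$. Under the first hypothesis this is immediate from (12). Under the second, let $l$ be an entry with $K\le l<k$. By (8), either $\theta_l\ge\theta_k\gtrsim r_k^{2s}$, or
$$r_k^2\lesssim f_k\le f_l\lesssim\theta_l+r_l^2\overset{(12)}{\lesssim}\theta_l^{1/\nu}.$$
This proves (14). By (S4), a rejected corrected point would then have a violation below both $\Theta_k$ and $(1-\gamma_\theta)\theta_k$. Such a point is acceptable in a loose iteration, so a full step is taken.

An iterate that is not tangential is loose. If a full step leads to another such iterate, then $\epsilon_0r_{k+1}\le\theta_{k+1}=O(r_k^2)$. Hence the first hypothesis holds up to and including the first tangential iterate. After that, Lemmas 2 and 3 and the second hypothesis apply inductively, since (13) implies that $x_j$ is tangential.

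It remains to show, in the first case, that the induction does not leave $U$. Let $l$ be the first loose iteration after the first tangential iterate. Tight iterations decrease $f$, so $r_k\lesssim r_0$ for $k\le l$, and for all $k$ if there is no such $l$. By (8), a later loose iteration $k$ has $\theta_k\le\theta_l$ or $f_k\le f_l$, and hence $r_k^{2s}\lesssim r_0^2$. This iteration changes the error by a bounded factor, and the tight iterations following it decrease $f$. Therefore

$$r_k\lesssim r_0^{1/s}\qquad\text{for all }k, \tag{15}$$

which suffices if $r_0$ is small. □

We now describe a trapped run. Loose iterations multiply $L$ by at least $\mu^2/\kappa>1$, so they occur in finite blocks. A maximal block of consecutive tight iterations in the trapped part of the run is called a *descent*. If $b$ is the last iteration of a descent, Lemmas 2 and 3 give

$$f_j\ge\sigma f_b\qquad\text{whenever } j\ge b+2 \text{ and } b+1,\dots,j-1 \text{ are loose.} \tag{16}$$

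If $k$ and $k+1$ belong to the same descent, then Lemma 2(a) gives $\alpha_k\lesssim f_k^\beta$, so

$$f_k-f_{k+1}\asymp\alpha_kf_k\lesssim f_k^{1+\beta}. \tag{17}$$

For such $k$, Lemma 2(c), with $w$ a large multiple of $f_k^s$, provides an entry $l<k$ with

$$\theta_l\lesssim f_k^s\qquad\text{and}\qquad f_l<f_k. \tag{18}$$

The idea of the remaining proof is as follows. Each descent starts a fixed factor above the end of the previous one, yet it improves the best value only slightly. The same range of objective values is therefore crossed many times. Each crossing leaves entries that confine the next one to a narrower tube around the feasible set, and a narrow tube forces short steps.

We first bound the number of iterations from above, which also proves convergence. The next lemma is a quantitative form of the usual area argument for filters; compare [2].

**Lemma 5** *For fixed $C>0$, the number of entries $l$ with $0\le f_l\le E$ and $0<z\le\theta_l\le CE$ is $O(E/z)$.*

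**Proof.** Consider those entries with $(1-\gamma_\theta)a<\theta_l\le a$, where $a\le CE$. By (8), each has an objective value at least $\gamma_f(1-\gamma_\theta)a$ below that of the previous one. So there are $O(E/a)$ of them. Sum over $a=(1-\gamma_\theta)^iCE\ge z$. □

In the rest of this section, constants may depend on the run.

**Lemma 6** *In a trapped run, the number of iterations with $f_k\ge E$ is $O(E^{2-s-\nu})$ as $E\to0$. In particular, $x_k\to x_*$.*

**Proof.** Loose iterations are entries with $f_k^s\lesssim\theta_k\lesssim f_k$. Applying Lemma 5 to the ranges $[2^iE,2^{i+1}E]$, we find that $O(E^{1-s})$ of them have $f_k\ge E$. A descent that contains an iterate with $f_k\ge E$, other than the first descent, directly follows a loose iteration with objective value $\gtrsim E$. Hence there are $O(E^{1-s})$ such descents.

Let $k$ belong to a descent, and let $j$ be the loose iteration preceding it. Then (14) for $j$, and (12) for the entries in $[j,k)$, give $\Theta_k\gtrsim f_k^\nu$. In the first descent the same bound follows from (12) and the positivity of $\Theta$ at its start.

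Put $w=\frac12\min\{\Theta_k,f_k^\nu\}$. Using Lemma 2(a) if $2\theta_k>w$, and Lemma 2(c) otherwise, we obtain $\alpha_k\gtrsim f_k^{\nu-1}$. By (17), steps within a descent reduce $f$ by an amount $\gtrsim f_k^\nu$. Each descent therefore has $O(E^{1-\nu})$ iterations with $f_k\ge E$. □

**Lemma 7** *A trapped run has infinitely many descents. Let $P_i$ be the smallest $f_k$ over the iterations $k$ of the first $i$ descents. Then $P_i\to0$, and $P_{i-1}-P_i\lesssim P_i^{1+\beta}$ for large $i$.*

**Proof.** Since $f$ decreases during a descent, the entry $l$ in (18) precedes the descent containing $k$. Since $f_k\to0$ and entries have positive violation, $l\to\infty$ as $k\to\infty$. Hence every descent is finite, there are infinitely many, and $P_i\to0$.

Let $i$ be large and $P_i<P_{i-1}$. By (16), descent $i$ starts above $P_{i-1}$, so it has at least two iterations. Let $k$ and $k+1$ be the last two, so that $f_{k+1}=P_i$, and take $l$ from (18).

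If $l$ is tight, then $f_l\ge P_{i-1}$. The same holds by (16) if $l-1$ and $l$ are both loose. Otherwise $b=l-1$ ends an earlier descent, and $P_{i-1}\le f_b\lesssim f_l<f_k$. Lemma 2(a) gives $\alpha_b^2f_b\lesssim\theta_b+\theta_l\lesssim f_k^s$, so
$$f_b-f_l\le\alpha_b\pi_b\lesssim\sqrt{f_bf_k^s}\lesssim f_k^{1+\beta}.$$
In all cases $f_k>f_l\ge P_{i-1}-O(f_k^{1+\beta})$, and (17) completes the proof. □

We say that the filter has a *wall* $(w,\varphi)$ if some entry $l$ satisfies $(1-\gamma_\theta)\theta_l\le w$ and $f_l\le\varphi$. By (8), all later iterates with $f_k>\varphi$ then have $\theta_k\le w$. Put $\zeta=\max\{\frac12,1-\gamma_\theta\}$.

**Lemma 8** *For every $C_0>0$ there is $C_1>0$ such that the following holds in a trapped run for small $E$. Let*
$$0<w\le C_0E^s,\qquad \Delta\ge C_1E^\beta,\qquad E\le\varphi<\varphi+\Delta E\le\sigma E.$$
*Suppose that a descent starts with a wall $(w,\varphi)$ in place, and that its objective values run from at least $\sigma E$ to at most $\varphi$.*

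(a) *The descent has $\gtrsim\Delta^2E/w$ iterations.*

(b) *If also $\Delta\ge C_1E^{s_f-1}w^{1-s_\theta}$, the filter afterwards has a wall $(\zeta w,\varphi+\Delta E)$.*

**Proof.** Let $k_1,\dots,k_2$ be the iterations of the descent with $\varphi<f_k\le\varphi+\Delta E$. All of them have $\theta_k\le w$. Sums below run over $k_1\le k<k_2$. For large $C_1$, (17) gives $\frac12\Delta E\le f_{k_1}-f_{k_2}\le\Delta E$, and therefore $\sum\alpha_k\asymp\Delta$.

The numbers $a_k=-\lambda_*^Tc_k$ are $O(w)$, and (10) and (11b) give
$$\alpha_k^2E\lesssim a_{k+1}-a_k+\alpha_ka_k.$$
Summing yields $\sum\alpha_k^2\lesssim w/E$. The Cauchy–Schwarz inequality proves (a).

For (b), choose $k$ in this range with
$$\alpha_k\le\frac{\sum\alpha_j^2}{\sum\alpha_j}\lesssim\frac{w}{\Delta E}.$$

Case 1: $\theta_k\le w/4$. Since $\sqrt{w/E}\le\sqrt{C_0}\,\Delta/C_1$, we have $\alpha_k<\kappa_0\sqrt{w/(2f_k)}$ for large $C_1$. Lemma 2(c), applied with $w/2$, gives a wall $(w/2,f_k)$.

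Case 2: $\theta_k>w/4$. Then
$$\alpha_k\pi_k^{s_f}\lesssim wE^{s_f-1}/\Delta\le w^{s_\theta}/C_1.$$
For large $C_1$ the switching condition fails for $\alpha_k$. So $k$ becomes an entry and gives a wall $((1-\gamma_\theta)w,f_k)$. □

We can now prove the main result.

**Theorem 1** *Suppose Assumptions S hold. A run of Algorithm I started sufficiently close to $x_*$ never calls the restoration phase, and it stops at or converges to $x_*$. Every infinite run that converges to $x_*$ with all $\Theta_k>0$ satisfies exactly one of the following.*

(i) *Eventually $\theta_k>\epsilon_0r_k$, and the convergence is Q-quadratic.*

(ii) *We have $r_k\gtrsim k^{-1/\omega}$ for $k\ge1$. More precisely, as $\epsilon\to0$,*
$$\epsilon^{-\omega}\ \lesssim\ \min\{k:r_k<\epsilon\}\ \le\ \#\{k:r_k\ge\epsilon\}\ \lesssim\ \epsilon^{-(\omega+s-1)}. \tag{19}$$

*Alternative* (ii) *holds for every tangential starting point sufficiently close to $x_*$, and in particular for every nearby feasible $x_0\ne x_*$.*

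**Proof.** By Lemmas 4 and 6, it remains only to prove the first inequality of (19) for a trapped run. The bound on $r_k$ then follows by taking $\epsilon=2r_k$.

Let $E$ be small and put $E_j=\sigma^{j/4}E$. Call descent $i$ a *passage* if $E\le P_i<P_{i-1}\le E_1$. By Lemma 7 there are $\gtrsim E^{-\beta}$ passages. By (16), each starts with an objective value of at least $\sigma E$, and it ends below $E_1$.

Apply (17) and (18) to the last two iterations of the first passage. This gives a wall $(C_0E^s,E_2)$, with $C_0$ independent of $E$. Take $C_1$ from Lemma 8 and define
$$w_j=\zeta^jC_0E^s,\qquad \Delta_j=C_1\big(E^\beta+E^{s_f-1}w_j^{1-s_\theta}\big).$$
For a constant $M$, let $J$ be the first index with $w_J\le ME^\nu$. Then $J=O(\log(1/E))$. Since $\nu(s_\theta-1)=s_f-1$,
$$\sum_{j<J}\Delta_j\le C_1JE^\beta+\frac{C_1M^{1-s_\theta}}{1-\zeta^{s_\theta-1}}.$$
Fix $M$ so large that this is at most $\sigma^{3/4}-\sigma^{1/2}$ for all small $E$.

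We may then apply Lemma 8(b) to the next $J$ passages in turn. The $j$th application turns the wall $(w_{j-1},\varphi)$ into $(w_j,\varphi+\Delta_{j-1}E)$, so we arrive at a wall $(w_J,E_3)$. Since $J=o(E^{-\beta})$, there remain $\gtrsim E^{-\beta}$ passages. By Lemma 8(a) with $\Delta=\sigma-\sigma^{3/4}$, each has $\gtrsim E^{1-\nu}$ iterations. The last passage therefore ends at an index $\gtrsim E^{1-\nu-\beta}=E^{-\omega/2}$.

From the first descent up to this index, tight iterations have $f_k\ge E$. Loose ones have $f_k\gtrsim E$ by Lemma 3 and (16). Choose $E=C\epsilon^2$ with a large constant $C$. Then all these iterates have $r_k\ge\epsilon$, and for small $\epsilon$ so do the finitely many earlier ones. □

**Remark 1** *For the values $s_f=2.3$ and $s_\theta=1.1$ of [11], the exponents in (19) are $276/11\approx25.1$ and $288/11\approx26.2$. For these values, (S4) is met by an exact correction, by four corrections of type (C-2), or by 25 chord corrections. The theorem concerns Algorithm I and does not account for the additional heuristics of IPOPT.*

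## 5 Examples and Variants

### 5.1 Two Examples

Consider first

$$\min_{u,y}\ 2u^2+y\quad\text{subject to}\quad y+\tfrac32u^2=0,\qquad H_k=\begin{pmatrix}h&0\\0&0\end{pmatrix},\quad 0<h<\tfrac13, \tag{20}$$

with $\theta=|c|$. Here $x_*=0$, $\lambda_*=-1$, $L=\frac12u^2$, $f=\frac12u^2+c$ and $\Lambda=4$. System (2) gives $\lambda_k^+=-1$, and the $u$-component of $d_k$ is $-u_k/h$. A chord correction changes only $y$, so a single one restores feasibility exactly. Thus Assumptions S hold if $\gamma_f<\frac23\tau_1h$.

A full step multiplies $u$ by $-\mu$. By Lemma 4, every run started near $x_*$ with $u_0\ne0$ is therefore trapped and satisfies (19).

The second example is the standard illustration of the Maratos effect [6, Section 15.5],
$$\min_{u,y}\ 2(u^2+y^2-1)-u\quad\text{subject to}\quad u^2+y^2-1=0,\qquad H_k=hI,\quad 0<h<\tfrac13.$$
Here $x_*=(1,0)$, $W=I$ and $\Lambda=4$, and (S5) reads $\gamma_f<\tau_1h$. Let the correction be radial projection onto the circle, or sufficiently many chord corrections.

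If $\psi_k$ is the polar angle of $x_k$, the component of $d_k$ perpendicular to $x_k$ is $-\sin\psi_k/h$. Chord corrections are parallel to $x_k$, and projection preserves the angle. A full step therefore multiplies the angle by $-\mu+o(1)$. Hence (19) holds for every nearby starting point with $y_0\ne0$.

### 5.2 Linear Convergence Without Corrections

The next result shows that the slow convergence on (20) is caused by Step 3.

**Theorem 2** *Apply Algorithm I without Step 3 to problem (20), with $\gamma_f<\tau_1h/8$. Let $x_0$ be sufficiently close to $x_*$, with $u_0\ne0$ and $c(x_0)\ge0$. Then the restoration phase is never called, and the iterates reach $x_*$ or converge to it R-linearly.*

**Proof.** With $D_k=u_k^2/h^2$ we have $\pi_k=hD_k+c_k\ge f_k$ and
$$c(x_k+\alpha d_k)=(1-\alpha)c_k+\tfrac32\alpha^2D_k,\qquad f(x_k+\alpha d_k)=f_k-\alpha\pi_k+2\alpha^2D_k.$$
In particular, $c_k\ge0$ throughout.

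For $k=0$, a step size in $[\tau_1h/4,h/4]$ reduces $f$ by at least $\alpha\pi_0/2>\gamma_fc_0$, and the trial point is not blocked. Hence $\alpha_0\ge\tau_1h/4$, which gives $c_1\ge\xi u_1^2$ with $\xi=\tau_1^2/16$.

Whenever $c_k>0$, put $\hat\alpha=\min\{1,c_k/(4D_k)\}$. The first trial step size not exceeding $\hat\alpha$ strictly reduces $c$, and it reduces $f$ by at least $\alpha\pi_k/2>\gamma_fc_k$. It therefore exceeds $\alpha_k^{\min}$ and, by (8), is acceptable. So the line search succeeds with $\alpha_k\ge\tau_1\hat\alpha$.

Every step preserves the inequality $c_k\ge\xi u_k^2$. For $\alpha\le h$ this follows from $1-\alpha\ge(1-\alpha/h)^2$, and for $\alpha>h$ from $\frac32\alpha^2D_k\ge u_{k+1}^2$. Consequently, for $k\ge1$ we have $c_k>0$ unless $x_k=x_*$, the step sizes are bounded away from zero, and
$$c_k\le f_k\le Bc_k,\qquad B=1+\frac1{2\xi}.$$

Thus each iteration $k\ge1$ is an entry or, by (5), reduces $f$ by a fixed factor. Fix $j\ge1$. Applying (8) to the first entry from $j$ on, if there is one, shows that $f_k\le Bf_j$ for all $k\ge j$.

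By Lemma 5, the number of entries with objective value in $[f_j/(2B),Bf_j]$ is bounded independently of $j$. So is the length of a block of other iterations in this range. Hence within a bounded number of iterations $f$ falls below $f_j/(2B)$, and from then on it stays below $f_j/2$. Since $r_k\lesssim\sqrt{f_k}$, the convergence is R-linear. □

### 5.3 A Safeguard

The harmful corrections can be recognized by the Lagrangian, which is used as a filter measure in [8, 9]. Suppose that Step 3 additionally requires

$$\mathcal L(\bar x_{k+1},\lambda_k^+)\le\mathcal L(x_k,\lambda_k^+)+\theta_k^{3/2}. \tag{21}$$

This test needs no further function evaluations.

**Proposition 1** *Under Assumptions L of [10], condition (21) holds for all large $k$, so the superlinear convergence theorem of [10] remains valid. Under the hypotheses of Theorem 2, the safeguarded method with one chord correction never accepts a corrected point, so the conclusion of Theorem 2 holds for it.*

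**Proof.** Assumptions L provide (S1), $x_k\to x_*$, a uniformly bounded inverse in (2), and $(H_k-W)d_k=o(\|d_k\|)$. They also give $d_k^{\rm soc}=o(\|d_k\|)$ [10, Lemma 1]. From (2) we obtain $\lambda_k^+-\lambda_*=O(r_k)$ and $\bar x_{k+1}-x_*=o(r_k)$. The left side of (21) is therefore $o(r_k^2)$. Its right side is
$$\tfrac12|p_k|^2+O(\theta_kr_k)+o(r_k^2)+\theta_k^{3/2}\gtrsim r_k^2,$$
because $r_k\asymp|p_k|+\theta_k$. So the safeguard is eventually inactive, and the proof of [10, Theorem 1] applies unchanged.

On (20), condition (21) reads $\frac12(\mu^2-1)u_k^2\le c_k^{3/2}$. The iterates of Theorem 2 stay near $x_*$, where this inequality implies $4D_k\le c_k$. In that case $\hat\alpha=1$, and the full step has already been accepted in Step 2. □

### 5.4 Less Accurate Corrections

Under a milder accuracy requirement than (S4) we can prove a weaker conclusion. The number of iterations needed to reduce the error by a certain fixed factor grows without bound as a feasible starting point approaches $x_*$. For the exponents of Remark 1, four chord corrections suffice.

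**Proposition 2** *Suppose that* (S1)–(S3) *and* (S5) *hold, that $\mu^2(1-2/\Lambda)^2>2$, and that the corrections have order $q>2s+(s-1)/s_\theta$. Then there is $\kappa_1>0$ such that, for every feasible $x_0\ne x_*$ sufficiently close to $x_*$,*
$$r_k\ge\kappa_1r_0\qquad\text{for all }k\le N:=\kappa_1r_0^{-(s-1)/s}.$$

**Proof.** Choose $\sigma>2$. In deriving (13) and (15)–(17), we used (S4) only to show that loose iterations take full steps. These relations therefore hold up to the first loose iteration $k$ that does not, with $k=\infty$ if there is none.

By (15) and (17), each step within a descent multiplies $f$ by at least $1-O(r_0^{(s-1)/s})$. For small $\kappa_1$, the product of these factors up to iteration $\min\{k,N\}$ is at least $2/\sigma$. By (16), all iterates up to that index have objective value $\gtrsim f_0$. Moreover, $f_{j'}\ge2f_j$ whenever $j<j'$ belong to different descents. It remains to exclude $k\le N$.

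In that case the rejected corrected point has violation $O(f_k^{q/2})=o(\theta_k)$. It satisfies (3), so it is blocked by an entry $l$ with $\theta_l\lesssim f_k^{q/2}$ and $f_l\lesssim f_k$. By (8), $f_k<f_l$. Hence $f_l\asymp f_k$, and $l$ is tight. Since $l$ is an entry,
$$\alpha_l\lesssim f_l^{qs_\theta/2-s_f}=o(f_l^\beta).$$

Lemma 2(c), with a suitable $w=o(f_l^s)$, gives an entry $j<l$ with $\theta_j=o(f_k^s)$ and $f_j<f_l$. Again (8) gives $f_k<f_j$. So $j$ is tight and lies in an earlier descent than $l$.

Let $b$ be the last iteration of the descent containing $l$. Then $f_b\ge2f_j$, and minimizing (11c) over $\alpha$ gives
$$f_{b+1}\ge(1-1/\Lambda-o(1))f_b>f_j.$$
By (8), $\theta_{b+1}\le\theta_j=o(f_{b+1}^s)$. This is impossible, since $b+1$ is loose. □

## 6 Conclusions

A second order correction rescues a full step by reducing its constraint violation, whether or not the step is good. Under Assumptions S it rescues steps that increase the error, and the resulting filter entries force a sublinear rate governed by the switching exponents. On problem (20), from the starting points of Theorem 2, omitting the correction or adding the test (21) restores linear convergence.

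We have not closed the gap of $s-1$ between the exponents in (19), nor determined the asymptotic rate for a single inexact correction. We also do not claim that (21) ensures linear convergence on every problem.
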